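# Statistical Queries Solve Robust Subspace Recovery, but Lose up to a Fourth Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia and Vijayaraghavan showed that the low-degree method misses a simple algorithm for robust subspace recovery. The task is to tell a rotationally invariant distribution on $\mathbb R^n$ from one with mass $\alpha$ on a $d$-dimensional subspace. They conjectured that the problem is also hard for statistical query (SQ) algorithms.

We determine how far this hardness goes. For $d=n^\gamma$ and $\alpha=n^{-a}$, outside a discrete set of transition values of $a$, efficient SQ algorithms have sample cost $d^J/\alpha^2$ up to a factor $n^{o(1)}$. Here $J$ is the first index with $\alpha>d^{\lceil J/2\rceil}/n^J$. This cost is polynomial, so the conjecture is false. However, it is at least $\alpha^{-4/(2-\gamma)}$, on instances that a simple test on pairs of points solves with $O(1/\alpha)$ samples.

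No other null with a density makes the cost superpolynomial. The gap does become superpolynomial if the planted subspace is replaced by a planted code, even with a standard Gaussian null, a uniformly random rotation and any constant amount of Gaussian noise.

## 1 Introduction

Evidence for a gap between statistical and computational thresholds usually comes from a lower bound in a restricted model. Two standard models are low-degree polynomials and statistical queries. To interpret their predictions, we need to know which algorithms they miss, and by how much.

An SQ algorithm [Kea98, FGRVX17] does not see samples from the input distribution $\mathcal D$. It submits functions $f:\mathbb R^n\to[0,1]$ to the oracle $\mathrm{VSTAT}(m)$, which returns $\mu=\mathbb E_{\mathcal D}f$ up to an error of
$$\max\Big\{\tfrac1m,\ \sqrt{\mu(1-\mu)/m}\Big\}.$$
This is the accuracy that $m$ samples would provide. A superpolynomial lower bound on the number of queries is therefore read as evidence that efficient algorithms need more than $m$ samples.

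Jia and Vijayaraghavan [JV26] found a natural problem on which the low-degree prediction is wrong. Their null $Q_{\rm rot}$ is a standard Gaussian vector multiplied by an independent standard Gaussian scalar. Their planted distribution has mass $\alpha=1/\mathrm{poly}(n)$ on a subspace of constant dimension. A search for linear dependencies among $O(1/\alpha)$ samples distinguishes the two, although the low-degree advantage stays bounded up to degree $n^{\Omega(1)}$. They attribute this to the algorithm's use of anti-concentration, and propose the following.

**Informal Conjecture 1** ([JV26])**.** *This problem, or its generalization to $d$-dimensional subspaces in the tractable range, has no polynomial-time SQ algorithm.*

SQ predictions are known to fail elsewhere. Algebra over finite fields beats them [BKW03, FG17], and so does lattice reduction when there is almost no noise [DK22, ZSWB22]. Among noisy Gaussian problems, the closest earlier result we know concerns tensor PCA, where SQ algorithms lose up to a square in the number of samples [DH21].

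**Question:** *Can statistical queries simulate the anti-concentration algorithms for robust subspace recovery? If so, at what cost in samples?*

### 1.1 Our Result

We consider the testing problem of [JV26] with a more general null.

- **NULL:** $\mathcal D=Q$, a rotationally invariant distribution with no atom at $0$. Examples are $Q_{\rm rot}$ and $N(0,I_n)$.
- **PLANTED:** $\mathcal D$ is any distribution with mass at least $\alpha$ on some $d$-dimensional subspace.

An algorithm *solves* the problem if it errs with probability at most $0.01$ on every such input. The answer is governed by the thresholds
$$\alpha_j=d^{\lceil j/2\rceil}/n^{j},\qquad j=0,1,2,\dots$$

**Theorem 2 (The SQ cost of robust subspace recovery).** *Fix $\gamma\in(0,1)$ and $a>0$, where $a$ is not of the form $j-\gamma\lceil j/2\rceil$ for an integer $j$. Let $d=\lfloor n^\gamma\rfloor$ and $\alpha=n^{-a}$, with $n$ large. Let $J$ be the integer with $\alpha_J<\alpha<\alpha_{J-1}$, and put*
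$$m^\star=d^J/\alpha^2 .$$

1. *For every fixed $\delta>0$, solving the problem with $\mathrm{VSTAT}(n^{-\delta}m^\star)$ takes $2^{n^{\Omega(1)}}$ queries.*
2. *A polynomial-time algorithm solves it with $O(1)$ non-adaptive queries to $\mathrm{VSTAT}(m^\star\,\mathrm{polylog}\,n)$.*
3. *A polynomial-time algorithm solves it from $O(d/\alpha)$ samples. On the hard instances of item 1, $O(1/\alpha)$ samples suffice.*

The formal statements are Theorems 8, 13 and 15. The SQ algorithm works for all $d\le n/2$. For $d=O(1)$ it uses $\mathrm{VSTAT}(\widetilde O(1/\alpha^2))$, which refutes Conjecture 1.

The cost jumps by a factor $d$ each time $\alpha$ crosses a threshold. The first jump is at the Hardt–Moitra threshold $d/n$ [HM13].

| Inlier fraction | SQ sample cost |
|---|---|
| $d/n\ll\alpha\ll1$ | $d/\alpha^2$ |
| $d/n^2\ll\alpha\ll d/n$ | $d^2/\alpha^2$ |
| $d^2/n^3\ll\alpha\ll d/n^2$ | $d^3/\alpha^2$ |
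| $d^2/n^4\ll\alpha\ll d^2/n^3$ | $d^4/\alpha^2$ |

Since $\frac{2a}{2-\gamma}<J\le\frac{2a}{2-\gamma}+2$, we have
$$\alpha^{-4/(2-\gamma)}\ \lesssim\ m^\star\ \lesssim\ d^2\,\alpha^{-4/(2-\gamma)}.$$
The exponent of $1/\alpha$ thus rises from $2$ to $4$ as $\gamma$ goes from $0$ to $1$. For algorithms with access to samples it remains $1$.

The low-degree lower bound of [JV26] came from a careful choice of null, so one might try to rescue the conjecture with another choice. No null with a density can do so.

**Informal Theorem 3 (Every null).** *Let $d\le n^{1-\Omega(1)}$ and $\alpha\ge1/\mathrm{poly}(n)$, and let $Q$ be any distribution with a density. There is a positive function $w$ such that constant-degree moments of the rescaled sample $X/w(X)$ separate $Q$ from every planted distribution. Polynomially many queries to $\mathrm{VSTAT}(\mathrm{poly}(n))$ detect the difference.*

Theorem 14 also gives an algorithm that is not told $Q$. Our last result shows that these polynomial bounds are special to subspaces.

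**Informal Theorem 4 (A superpolynomial gap beyond subspaces).** *There is a distribution $P$ on $\mathbb R^n$ such that distinguishing a uniformly random rotation of $P$ from $N(0,I_n)$ has SQ complexity $n^{\Omega(\sqrt{\log n})}$. Counting large inner products between samples distinguishes them in polynomial time, even after any constant amount of Ornstein–Uhlenbeck noise.*

See Theorem 12 for the formal statement.

**Algorithms and noise tolerance.** The test in item 3 of Theorem 2 looks for two samples with a large normalized inner product. Its soundness is the incoherence property used in [JV26]. In the planted case it tolerates rerandomization and adversarial relative errors of size $1/2$. In the null case it tolerates independent isotropic noise. We do not treat adversarial perturbations of the null. The SQ algorithms are for the unperturbed problem, where rerandomization only changes $\alpha$.

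**Anti-concentration and moments.** Theorem 3 limits the phenomenon found in [JV26]. In this range of parameters, a subspace can be hidden from all constant-degree moments only through the lengths of the samples. The proof turns an anti-concentration inequality into a bound on the number of rescaling steps needed to expose the subspace.

**Comparison to earlier separations.** Moment matching followed by a random rotation is the standard route to SQ hardness for non-Gaussian component analysis [DKS17, DKRS23]. Our instances follow this route, yet they are easy. There is no conflict with the near-equivalence theorem of [BBHLS21], which concerns statistical dimension, a quantity that only bounds SQ complexity from below. Codes also underlie the counterexamples to the low-degree conjecture in [BHJK25, Mao26, CL26]. Theorem 4 is not a counterexample to that conjecture, and its algorithm does no decoding or finite-field arithmetic.

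### 1.2 Technical Overview

**What one query sees.** The degree-$\ell$ part of a distribution on the sphere is a vector in a space of dimension about $n^\ell$. After a random rotation, a fixed query sees only a random coordinate of this vector. We call the typical size of that coordinate the *weight* $\lambda_\ell$. The SQ cost of our instances is essentially $1/\max_{\ell\ge1}\lambda_\ell^2$. Analyzing a query through harmonics and hypercontractivity follows Klartag and Regev [KR11] and Dudeja and Hsu [DH21].

**The moment matching construction.** Inliers spread uniformly over a subspace $S$ have weight about $\alpha d^{-j/2}$ in degree $2j$. The outliers should therefore cancel as many low degrees as possible. A bounded change of density cancels $j$ moments of the squared projection onto $S$ when $\alpha\ll(\sqrt d/n)^j$. For odd $j$, placing outliers on $S^\perp$ gains another factor $\sqrt d$. Explicit nonnegative polynomials show that no further cancellation is possible.

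**The superpolynomial gap.** We give a Gaussian vector the signs of a random dual BCH codeword. The code has large dual distance, so the low-degree weights vanish. By the Weil bound, inner products of samples have lighter tails than under the null. Rotation does not affect this statistic.

**The algorithm for every null.** We lift samples to tensor powers as in [BCPV19], and move them toward radial isotropic position [Bar98, For02, HM13]. A heavy subspace prevents this process from finishing, while anti-concentration forces it to finish quickly. Rescaling by means of statistical queries goes back to [DV08].

## 2 Preliminaries

Throughout, $n\ge3$ and logarithms are natural. We write $\sigma$ for the uniform distribution on $\mathbb S^{n-1}$. For a subspace $S$, we write $\sigma_S$ for the uniform distribution on its unit sphere and $\Pi_S$ for the orthogonal projection onto it.

The *direction* of $x$ is $\hat x=x/\|x\|$, with $\hat0=e_1$. For $d\ge1$, the direction of a planted sample lies in some fixed $d$-dimensional subspace with probability at least $\alpha/2$. Indeed, half of the inlier mass is either at $0$ or away from $0$.

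### 2.1 Spherical Harmonics

We use standard facts from [AH12, AAR99]. The space $\mathcal H_\ell\subset L^2(\sigma)$ of degree-$\ell$ spherical harmonics has dimension $N_\ell$, where $\binom{n+\ell-2}{\ell}\le N_\ell\le n^\ell$. These spaces are inequivalent, absolutely irreducible representations of $SO(n)$. The reproducing kernel of $\mathcal H_\ell$ is $N_\ell G_\ell(\langle x,y\rangle)$, where
$$G_\ell(s)=\mathbb E\big(s+\mathrm i\sqrt{1-s^2}\,u\big)^\ell,\qquad G_{2j}(s)={}_2F_1\big(-j,\,j+\tfrac n2-1;\,\tfrac{n-1}2;\,1-s^2\big).\tag{1}$$
Here $u$ is one coordinate of a uniform point of $\mathbb S^{n-2}$.

For a finite signed measure $\pi$ on the sphere, put $\pi_\ell(w)=N_\ell\int G_\ell(\langle w,x\rangle)\,d\pi(x)$. Then $\int H\,d\pi=\langle H,\pi_\ell\rangle$ for all $H\in\mathcal H_\ell$. Define the *weight* by
$$\lambda_\ell(\pi)=\frac{\|\pi_\ell\|_2}{\sqrt{N_\ell}},\qquad\text{so that}\qquad\lambda_\ell(\pi)^2=\iint G_\ell(\langle x,y\rangle)\,d\pi(x)\,d\pi(y).$$
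It is a seminorm in $\pi$, and $\lambda_\ell(h\sigma)\le\|h\|_2/\sqrt{N_\ell}$.

**Lemma 5.** *If $\dim S=d$, then*
$$\lambda_{2j}(\sigma_S)^2=\prod_{i=0}^{j-1}\frac{(2i+1)(n-d+2i)}{(d+2i)(n-1+2i)}.$$

*Proof.* This is the classical spectrum of the spherical Radon transform. For independent $x,y\sim\sigma_S$, the $i$-th moment of $1-\langle x,y\rangle^2$ is $(\frac{d-1}2)_i/(\frac d2)_i$, in rising factorials. By (1) and the Pfaff–Saalschütz identity,
$$\lambda_{2j}(\sigma_S)^2={}_3F_2\big(-j,\,j+\tfrac n2-1,\,\tfrac{d-1}2;\ \tfrac{n-1}2,\,\tfrac d2;\ 1\big)=\frac{(\frac12)_j\,(\frac{n-d}2)_j}{(\frac d2)_j\,(\frac{n-1}2)_j}.\qquad\square$$

### 2.2 Queries to a Randomly Rotated Distribution

Let $\pi$ be a probability measure on the sphere, and let $R$ be uniform in $SO(n)$. For a bounded Borel function $f$ on the sphere with harmonic components $f_\ell$, define
$$F(R)=\int f(Rx)\,d\pi(x)-\int f\,d\sigma,\qquad F_\ell(R)=\int f_\ell(Rx)\,d\pi(x).$$

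**Lemma 6.** *The sum $F=\sum_{\ell\ge1}F_\ell$ is orthogonal in $L^2(SO(n))$, and $\|F_\ell\|_2=\lambda_\ell(\pi)\|f_\ell\|_2$. For $q\ge2$ and $\ell\le n-2$,*
$$\|F_\ell\|_q\le q^{2\ell}\|F_\ell\|_2 .$$
*In particular, $\|H\|_q\le q^{2\ell}\|H\|_2$ for $H\in\mathcal H_\ell$.*

*Proof.* By Jensen's inequality, $f\mapsto\int f(Rx)\,d\pi(x)$ is a contraction from $L^2(\sigma)$ to $L^2(SO(n))$. We may therefore expand term by term, even when $\pi$ is singular. Each $F_\ell$ is a matrix coefficient of $\mathcal H_\ell$, so Schur orthogonality gives the first statement.

Give $SO(n)$ the bi-invariant metric in which the matrices $e_ie_j^\top-e_je_i^\top$, $i<j$, are orthonormal. Then $\Delta F_\ell=-\ell(\ell+n-2)F_\ell$, and the Ricci curvature is $(n-2)/2$. The theorems of Bakry–Émery and Gross [BGL14, Chapter 5] give $\|e^{t\Delta}\|_{2\to q}\le1$ when $e^{(n-2)t}=q-1$. Hence
$$\|F_\ell\|_q\le(q-1)^{\ell(\ell+n-2)/(n-2)}\|F_\ell\|_2\le q^{2\ell}\|F_\ell\|_2 .$$
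For the last statement, take $\pi$ to be a point mass. $\square$

Let $P_R$ be the law of $r\,Rx$, where $x\sim\pi$ and $r$ is independent with the law of $\|X\|$ under $Q$. The *advantage* of an algorithm is the difference between its probabilities of answering PLANTED on $P_R$, for random $R$, and on $Q$.

**Lemma 7.** *Suppose that every Borel $f:\mathbb S^{n-1}\to[0,1]$ satisfies*
$$\Pr_R\big[F(R)^2>\mathrm{Var}_\sigma(f)/(2m)\big]\le\delta .$$
*Then there is a valid $\mathrm{VSTAT}(m)$ oracle against which every algorithm making $T$ queries has advantage at most $T\delta$.*

*Proof.* Averaging a query over $r$ gives a function $f$ on the sphere. Let $\mu_0$ and $\mu$ be the means of the query under $Q$ and $P_R$, so that $F=\mu-\mu_0$. Outside the exceptional event,
$$F^2\le\frac{\mu_0(1-\mu_0)}{2m}\le\frac{\mu(1-\mu)+|F|}{2m}.$$
Thus $F^2\le\mu(1-\mu)/m$ or $|F|\le1/m$. In both cases $\mu_0$ is a valid answer under $P_R$.

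Let the oracle answer $\mu_0$ whenever this is valid. Fix the algorithm's random bits and consider the $T$ queries it makes under $Q$. With probability at least $1-T\delta$ over $R$, all of them receive the same answers under $P_R$. $\square$

## 3 Moment Matching Instance on the Sphere

**Theorem 8.** *For every integer $J\ge1$ there is $C=C(J)$ such that the following holds. Suppose that $C\le d\le n/2$ and $\alpha\le\alpha_{J-1}/C$. Then there are distributions $P_S$, indexed by $d$-dimensional subspaces, with $P_S(S)=\alpha$ and with the same law of $\|X\|$ as $Q$. Let $q\ge2J$ be an integer with $8q^9\le d$, and let*
$$m\le\frac{d^J}{C\,q^{9J}\alpha^2}.$$
*For uniformly random $S$, every algorithm making $T$ queries to $\mathrm{VSTAT}(m)$ has advantage at most $T\,2^{1-q}$.*

Item 1 of Theorem 2 follows by taking $q=\lfloor n^{\min(\gamma,\delta/J)/10}\rfloor$. We first construct the law of the direction, then bound its weights, and finally apply Lemmas 6 and 7.

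### 3.1 The Planted Distribution

For a unit vector $x$, define
$$z(x)=\frac{n\|\Pi_Sx\|^2-d}{\sqrt d},\qquad Z=\frac{n-d}{\sqrt d},\qquad Y=\sqrt d .$$
The function $z$ attains its maximum $Z$ on $S$ and its minimum $-Y$ on $S^\perp$. When $d\le n/2$ we have $1\le Y\le Z$ and $\frac n{2\sqrt d}\le Z\le\frac n{\sqrt d}$.

**Lemma 9.** *Let $1\le d\le n/2$. Then $\mathbb E_\sigma|z|^i=O_i(1)$ for every integer $i\ge0$. If $d$ is large enough in terms of $J$, the matrix*
$$\Gamma=\big(\mathbb E_\sigma[z^{i+i'}\mathbf 1_{|z|\le1}]\big)_{0\le i,i'<J}$$
*has least eigenvalue $\Omega_J(1)$.*

*Proof.* Write $\|\Pi_Sx\|^2=U/(U+V)$ with independent $U\sim\chi^2_d$ and $V\sim\chi^2_{n-d}$. The ratio is independent of $U+V$, and
$$z\cdot\frac{U+V}n=\frac{n-d}{n}\cdot\frac{U-d}{\sqrt d}-\frac{\sqrt d}{n}\big(V-(n-d)\big).$$
Each moment of the right side is bounded uniformly in $n$ and $d$. Since $\mathbb E((U+V)/n)^i\ge1$, the first claim follows.

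Take any sequence of pairs $(n,d)$ with $d\to\infty$, and pass to a subsequence along which $d/n$ converges. By the central limit theorem, $z$ converges in law to a centered Gaussian with variance in $[1,2]$. Hence $\Gamma$ converges to a positive definite matrix. So the least eigenvalue cannot tend to $0$ along any such sequence. $\square$

Set $\beta=0$ if $J$ is odd, and $\beta=\alpha(Z/Y)^{J-1}$ if $J$ is even.

**Lemma 10.** *Under the assumptions of Theorem 8, there is a function $h$ of $z$ with $\|h\|_\infty=O_J(\alpha/\alpha_{J-1})$ such that*
$$\pi=\alpha\,\sigma_S+\beta\,\sigma_{S^\perp}+(1-h)\,\sigma$$
*is a probability measure with $\mathbb E_\pi z^i=\mathbb E_\sigma z^i$ for $0\le i<J$.*

*Proof.* We need $\mathbb E_\sigma[hz^i]=b_i$ for $0\le i<J$, where $b_i=\alpha Z^i+\beta(-Y)^i$.

If $J$ is odd, then $|b_i|\le\alpha Z^{J-1}\le\alpha/\alpha_{J-1}$. If $J$ is even, the choice of $\beta$ gives $b_{J-1}=0$, and for $i\le J-2$,
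$$|b_i|\le\alpha Z^{J-2}+\alpha Z^{J-1}/Y\le2\alpha Z^{J-1}/Y\le2\alpha/\alpha_{J-1}.$$

Take $h=\mathbf 1_{|z|\le1}\sum_{i<J}(\Gamma^{-1}b)_i\,z^i$. This satisfies the equations, and Lemma 9 gives the bound on $\|h\|_\infty$. For large $C$ we have $\|h\|_\infty\le1$, so $\pi\ge0$. The equation for $i=0$ says that $\pi$ has total mass $1$. $\square$

Let $P_S$ have direction $\pi$ and an independent length distributed as under $Q$. Rotating $P_S$ by $R$ gives $P_{RS}$, so Section 2.2 applies.

### 3.2 Bounding the Weights

Define
$$\kappa_j^2=\prod_{i=0}^{j-1}\frac{2i+1}{d+2i}.$$
The sequence $\kappa_j$ is nonincreasing, and $\kappa_j\le(2j/d)^{j/2}$.

**Lemma 11.** *We have $\lambda_\ell(\pi)=0$ if $\ell$ is odd or $1\le\ell<2J$. There is $K=K(J)$ such that $\lambda_{2j}(\pi)\le K\alpha\kappa_j$ for all $j\ge J$.*

*Proof.* Both $\pi$ and $\sigma$ are invariant under $O(S)\times O(S^\perp)$. This group contains $-I$, so the odd weights vanish. Averaging a polynomial of degree less than $2J$ over the group gives, on the sphere, a polynomial in $z$ of degree less than $J$. By Lemma 10, $\pi$ and $\sigma$ agree on such polynomials. This proves the first claim.

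For $j\ge J$, the triangle inequality gives
$$\lambda_{2j}(\pi)\le\alpha\lambda_{2j}(\sigma_S)+\beta\lambda_{2j}(\sigma_{S^\perp})+\|h\|_\infty N_{2j}^{-1/2}.$$
By Lemma 5, the first term is at most $\alpha\kappa_j$. The same lemma and the lower bound on $N_{2j}$ give
$$\frac{\lambda_{2j}(\sigma_{S^\perp})^2}{\kappa_j^2}=\prod_{i<j}\frac{(d+2i)^2}{(n-d+2i)(n-1+2i)},\qquad\frac1{N_{2j}\kappa_j^2}\le\prod_{i<j}\frac{(2i+2)(d+2i)}{(n+2i)(n-1+2i)}.$$
Every factor in these products is at most $1$. Keeping only the first $J$ factors,
$$\lambda_{2j}(\sigma_{S^\perp})=O_J\big((d/n)^J\kappa_j\big),\qquad N_{2j}^{-1/2}=O_J\big((\sqrt d/n)^J\kappa_j\big).$$
Finally, $\beta\le\alpha(n/d)^{J-1}$ and $\|h\|_\infty=O_J(\alpha(n/\sqrt d)^{J-1})$. So the other two terms are also $O_J(\alpha\kappa_j)$. $\square$

*Proof of Theorem 8.* Fix $f$, and let $v=\mathrm{Var}_\sigma(f)$ and $\epsilon=2K\alpha(2q^9/d)^{J/2}$. Write $F=F_{\rm low}+F_{\rm high}$, where $F_{\rm low}=\sum_{j=J}^qF_{2j}$.

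Our assumptions give $2q\le n-2$ and $2q^9/d\le1/4$. By Lemmas 6 and 11,
$$\|F_{\rm low}\|_q\le\sum_{j=J}^q q^{4j}K\alpha(2q/d)^{j/2}\sqrt v\le\epsilon\sqrt v .$$
Markov's inequality gives $\Pr[|F_{\rm low}|>2\epsilon\sqrt v]\le2^{-q}$.

By orthogonality, $\|F_{\rm high}\|_2\le K\alpha\kappa_q\sqrt v$. Therefore
$$\Pr\big[|F_{\rm high}|>\epsilon\sqrt v\big]\le(2q/d)^{q-J}\le4^{-(q-J)}\le2^{-q}.$$
So $F^2\le9\epsilon^2v$ with probability at least $1-2^{1-q}$. For large $C$, the bound on $m$ implies $9\epsilon^2\le1/(2m)$. Now apply Lemma 7. $\square$

## 4 Extending the Gap to Superpolynomial Size via Codes

Let $n$ be a power of $2$, and index coordinates by the field $\mathbb F_n$. Choose a uniform bit $b$ and a uniformly random polynomial $\psi(i)=\sum_{j=1}^k\psi_j\,i^{2j-1}$ over $\mathbb F_n$. Set
$$c_i=(-1)^{b+\mathrm{Tr}\,\psi(i)},\qquad i\in\mathbb F_n .$$
We use two classical facts about this dual BCH code [MS77, ABI86].

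- The signs $c_i$ are uniform and $(2k+1)$-wise independent.
- (Weil–Carlitz–Uchiyama.) If $c$ and $c'$ come from different polynomials, then $|\langle c,c'\rangle|\le2k\sqrt n$.

Two independent polynomials coincide with probability $n^{-k}$. Let $P$ be the law of $X=(c_i|\xi_i|)_i$, where $\xi\sim N(0,I_n)$ is independent of $c$. This way of placing bits in Gaussian space is standard; see for example [CL26].

**Theorem 12.** *Fix $\rho\in(0,1]$ and $p\in[0,1)$. Let $n$ be a large power of $2$, and let $1\le k\le\sqrt{\log n}$. Consider testing $N(0,I_n)$ against a uniformly random rotation of $P$.*

1. *Every algorithm making $T$ queries to $\mathrm{VSTAT}(m)$ has advantage at most $2Tm\,n^{-k/3}$.*
2. *Suppose that each sample $X$ is replaced by $\rho X+\sqrt{1-\rho^2}\,\zeta$ with fresh $\zeta\sim N(0,I_n)$, and is then redrawn from $N(0,I_n)$ with probability $p$. The resulting problem can be solved from $\exp(O_{\rho,p}(k^2))$ samples, in time $O(n)$ per sample.*

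Taking $k=\lfloor\sqrt{\log n}\rfloor$ gives Theorem 4. For constant $k$, the number of samples does not depend on $n$.

*Proof of item 1.* The length $\|X\|=\|\xi\|$ has the null law and is independent of the direction. Let $\pi$ be the law of the direction. Fully independent signs would give $\sigma$. A monomial of degree at most $2k+1$ involves at most $2k+1$ signs, so $\lambda_\ell(\pi)=0$ for $1\le\ell\le2k+1$.

Let $s=\langle\hat X,\hat X'\rangle$ for two independent samples. Given $c$ and $c'$, the quantity $\langle X,X'\rangle$ is a sum of independent subexponential variables and has mean $\frac2\pi\langle c,c'\rangle$. The Weil bound, Bernstein's inequality and concentration of the lengths give
$$\Pr[|s|>n^{-1/4}]\le n^{-k}+e^{-\Omega(\sqrt n)}.$$
The variable $u$ in (1) satisfies $\Pr[|u|>n^{-1/4}]\le e^{-\Omega(\sqrt n)}$. Also $|s+\mathrm i\sqrt{1-s^2}\,u|^2\le\min\{1,s^2+u^2\}$. Hence, for every $\ell>2k$,
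$$\lambda_\ell(\pi)^2=\mathbb E\,G_\ell(s)\le(2/\sqrt n)^k+n^{-k}+e^{-\Omega(\sqrt n)}\le n^{-k/3}.$$
Lemma 6 gives $\mathbb EF^2\le n^{-k/3}\mathrm{Var}_\sigma(f)$. Apply Markov's inequality and Lemma 7. $\square$

*Proof of item 2.* Put $\theta=2\rho^2/\pi$ and $t=20k/\theta^2$. Split the samples into disjoint pairs $(y,y')$, and count the pairs for which $W=\langle y,y'\rangle/\sqrt n$ exceeds $t$. The law of this count does not depend on the rotation, so we may omit the rotation.

A noisy planted sample that has not been redrawn has coordinates $c_i\eta_i$. Here the $\eta_i$ are i.i.d., independent of $c$, and distributed as $\rho|\xi_i|+\sqrt{1-\rho^2}\,\zeta_i$. Thus $\mathbb E\eta_i=\sqrt\theta$ and $\mathbb E\eta_i^2=1$. Each $c_i\eta_i$ is standard normal, so $\|y\|^2=\sum_i\eta_i^2\sim\chi^2_n$.

Suppose first that at least one member of the pair is drawn from $N(0,I_n)$. Then $W$ is a standard normal times an independent $\sqrt{\chi_n^2/n}$. It exceeds $t$ with a fixed probability
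$$\mu_0\ge\Pr[\chi_n^2\ge n]\,\Pr[N(0,1)>t]\ge\frac{e^{-t^2/2}}{16t}.$$

Suppose next that both members are planted. Condition on $c$ and $c'$, and assume that they come from different polynomials. Then $W=n^{-1/2}\sum_ic_ic_i'\eta_i\eta_i'$ has mean at most $2k$. The products $\eta_i\eta_i'$ are independent and subexponential, with variance $1-\theta^2$. Expanding their moment generating functions gives
$$\log\mathbb E\,e^{tW}\le2kt+\tfrac12(1-\theta^2)t^2+O(t^3/\sqrt n).$$
Since $\theta^2t^2/2=10kt$, Markov's inequality shows that a planted pair satisfies
$$\Pr[W>t]\le n^{-k}+2e^{-t^2/2-8kt}\le\mu_0/2 .$$
The last step uses $t\ge20$ and $t^2=o(k\log n)$.

A pair is therefore counted with probability $\mu_0$ in the null case, and with probability at most $\mu_0(1-(1-p)^2/2)$ in the planted case. By Chebyshev's inequality, $O(\mu_0^{-1}(1-p)^{-4})=\exp(O_{\rho,p}(k^2))$ pairs suffice. $\square$

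## 5 Simple Algorithms

### 5.1 A Matching Statistical Query Algorithm

**Theorem 13.** *For every integer $J\ge1$ there is $C=C(J)$ such that the following holds. If $n\ge C$, $1\le d\le n/2$ and $\alpha\ge C\alpha_J$, then the problem can be solved with $C$ random non-adaptive queries to*
$$\mathrm{VSTAT}\big(C\,d^J\alpha^{-2}\log^{8J}n\big).$$
*Each query is a function of a single projection $\langle w,\hat x\rangle$, and can be evaluated in time $O_J(n)$.*

*Proof.* Let $\pi$ be the law of the direction, and let $\Lambda=\max_{1\le\ell\le2J}\lambda_\ell(\pi)$. In the null case $\Lambda=0$.

**A planted distribution has a large weight.** Let $S$ be a $d$-dimensional subspace with $\pi(S)\ge\alpha/2$, and use the notation of Section 3.1. Put
$$g=z^J\quad\text{if $J$ is even},\qquad g=z^{J-1}(z+Y)\quad\text{if $J$ is odd}.$$
Then $g\ge0$ on the sphere and $g\ge Z^J$ on $S$, so $\mathbb E_\pi g\ge\alpha Z^J/2$. By Lemma 9, $\mathbb E_\sigma g$ is $O_J(1)$ for even $J$ and $O_J(Y)$ for odd $J$. In both cases it is $O_J(\alpha_JZ^J)$. For large $C$ we obtain
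$$\mathbb E_\pi g-\mathbb E_\sigma g\ge\alpha Z^J/4 .$$

On the other hand, $z^i$ is a polynomial of degree $2i$. For $i\le J$, Cauchy–Schwarz gives
$$|\mathbb E_\pi z^i-\mathbb E_\sigma z^i|\le\|z^i\|_2\Big(\sum_{\ell=1}^{2i}N_\ell\,\lambda_\ell(\pi)^2\Big)^{1/2}=O_J(n^i\Lambda).$$
Since $Y\le n$, it follows that $\alpha Z^J=O_J(n^J\Lambda)$. Thus $\Lambda\ge\tau$, where $\tau=c_J\,\alpha d^{-J/2}$ for a constant $c_J>0$. Note that $\tau\ge c_Jn^{-J}$.

**Random projections detect the weight.** For $w\sim\sigma$ and $1\le\ell\le2J$, let
$$H_{\ell,w}(x)=\sqrt{N_\ell}\,G_\ell(\langle w,\hat x\rangle).$$
Its mean under $\mathcal D$ is $\pi_\ell(w)/\sqrt{N_\ell}$. As a function of $w$, this is a harmonic of norm $\lambda_\ell(\pi)$. In the planted case, take the $\ell$ that attains $\Lambda$. Lemma 6 with $q=4$ and the Paley–Zygmund inequality show that the mean has absolute value at least $\tau/2$ with probability $\Omega_J(1)$. Draw $O_J(1)$ vectors $w$, so that this occurs for one of them with probability $0.999$.

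To obtain bounded queries, clip $H_{\ell,w}$ to $[-L,L]$, where $L=e\,q^{4J}$ and $q=\lceil3J\log n\rceil$. For fixed $x$, the function $w\mapsto H_{\ell,w}(x)$ is a harmonic of norm $1$. By Lemma 6,
$$\mathbb E_w\big[|H_{\ell,w}(x)|\,\mathbf 1_{|H_{\ell,w}(x)|>L}\big]\le L\,(q^{4J}/L)^q\le Ln^{-3J}=o(\tau).$$
Average over $x\sim\mathcal D$ and apply Markov's inequality. With probability $1-o(1)$, clipping changes every mean by at most $\tau/10$.

After an affine map to $[0,1]$, the oracle $\mathrm{VSTAT}(400L^2/\tau^2)$ estimates each clipped mean to within $\tau/10$. Output PLANTED if some estimate exceeds $\tau/4$ in absolute value. In the null case all estimates have absolute value at most $\tau/5$. In the planted case one has absolute value at least $3\tau/10$. $\square$

### 5.2 An Algorithm for Every Null

Fix $\ell\ge1$, and let $D=\binom{n+\ell-1}{\ell}$ be the dimension of the space of symmetric $\ell$-tensors. For an invertible linear map $A$ on this space, define
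$$\Phi_A(x)=\frac{A\hat x^{\otimes\ell}}{\|A\hat x^{\otimes\ell}\|},\qquad M_A(\mathcal D)=\mathbb E_{\mathcal D}\big[\Phi_A\Phi_A^\top\big].$$
For $x\ne0$, the entries of $\Phi_A\Phi_A^\top$ are polynomials of degree $2\ell$ in $x/w(x)$, where $w(x)=\|Ax^{\otimes\ell}\|^{1/\ell}$.

**Theorem 14.** *Let $Q$ be any distribution with a density on $\mathbb R^n$. Suppose that $d\ge1$ and $\alpha\ge4\binom{d+\ell-1}{\ell}/D$.*

1. *There is a map $A$, depending only on $Q$ and $\ell$, such that $\|M_A(Q)\|\le1.81/D$, while $\|M_A(P)\|\ge2/D$ for every planted $P$. Hence $D^2$ non-adaptive queries to $\mathrm{VSTAT}(1600D^4)$ solve the problem.*
2. *Suppose that the direction under $Q$ has density at most $e^b$ with respect to $\sigma$. An algorithm that knows $b$ but not $Q$ solves the problem with $O(D^3\ell(b+\log(\ell n)))$ queries to the same oracle.*

If $d\le n^\gamma$ and $\alpha\ge n^{-a}$, the hypothesis holds for large $n$ with the constant $\ell=\lfloor a/(1-\gamma)\rfloor+1$. This gives Theorem 3.

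*Proof.* One round of $D^2$ queries estimates each entry of $M_A$ to within $1/(20D^2)$. It therefore gives a symmetric matrix $\widehat M$ with $\|\widehat M-M_A\|\le0.05/D$. We prove item 2 first, using the following algorithm. The number $B$ is defined in (2) below.

> Start with $A=I$, and repeat $\lfloor6DB\rfloor+1$ times:
> 1. Estimate $M_A$. If $\|\widehat M\|<1.8/D$, output NULL and stop.
> 2. Otherwise, take a top unit eigenvector $u$ of $\widehat M$ and replace $A$ by $(I-\frac12uu^\top)^{1/2}A$.
>
> If no round stops, output PLANTED.

**PLANTED case (completeness).** For every $A$, the unit vector $\Phi_A$ lies in a fixed subspace of dimension $\binom{d+\ell-1}\ell$ with probability at least $\alpha/2$. The trace of $M_A$ on this subspace is at least $\alpha/2$, so $\|M_A\|\ge2/D$. The algorithm never outputs NULL.

**NULL case (soundness).** Consider the potential
$$\Psi(A)=\mathbb E_Q\log\|A\hat X^{\otimes\ell}\|^2-\tfrac1D\log\det(A^\top A),$$
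which starts at $0$. At each update $u^\top M_Au\ge1.75/D$, so the potential changes by
$$\mathbb E_Q\log\big(1-\tfrac12\langle u,\Phi_A\rangle^2\big)+\frac{\log2}D\le\frac{-0.875+\log2}{D}\le-\frac1{6D}.$$

It remains to bound $\Psi$ from below. Let $v$ be a top right singular vector of $A$, and put $g(x)=\langle v,x^{\otimes\ell}\rangle$. We have $\|A\hat x^{\otimes\ell}\|\ge\|A\|\,|g(\hat x)|$ and $\det(A^\top A)\le\|A\|^{2D}$. Hence $\Psi(A)\ge\mathbb E_Q\log g(\hat X)^2$.

For $\xi\sim N(0,I_n)$, the top Hermite component of $g(\xi)$ has squared norm $\ell!$, so $\mathbb E\,g(\xi)^2\ge1$. The Carbery–Wright inequality [CW01] then gives $\Pr[|g(\xi)|\le\epsilon]=O(\ell\epsilon^{1/\ell})$. The length $\|\xi\|$ is independent of $\hat\xi$, and is at most $\sqrt{2n}$ with probability at least $1/2$. By homogeneity, $\sigma(|g|\le\epsilon)\le C_0\ell\sqrt n\,\epsilon^{1/\ell}$ for an absolute constant $C_0\ge1$. Thus
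$$\Pr_Q\big[\log g(\hat X)^2\le-s\big]\le C_0\ell\sqrt n\,e^{b-s/(2\ell)}.$$
Integrating this tail bound gives
$$\Psi(A)\ge-B,\qquad B=2\ell\big(b+\log(C_0\ell\sqrt n)+1\big).\tag{2}$$
There can be at most $6DB$ updates, so the algorithm outputs NULL.

**Item 1.** The direction under $Q$ has some density with respect to $\sigma$. Condition on the event that this density is below a large constant. This gives a law with bounded density within total variation distance $0.01/D$. Run the algorithm on that law with exact matrices. It stops at a map $A$ with $\|M_A(Q)\|\le1.81/D$. The bound for planted distributions holds for every $A$, and one round of queries separates $1.81/D$ from $2/D$. $\square$

### 5.3 The Test on Pairs of Samples

Given $m$ samples, the *pair test* outputs PLANTED if some sample is $0$, or if $\langle\hat x_i,\hat x_j\rangle^2\ge6\log m/n$ for some $i\ne j$. It runs in time $O(m^2n)$.

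**Theorem 15.** *Suppose that $1\le d\le n/(24\log m)$.*

1. *Under any rotationally invariant null with no atom at $0$, the pair test errs with probability at most $1/m$.*
2. *Suppose that each planted sample is redrawn from the null with probability $p$, and that an adversary then moves each sample $x$ by at most $\|x\|/2$. If $m\ge8d/(\alpha(1-p))$, the test errs with probability at most $e^{-d}$.*
3. *On the distributions $P_S$ of Theorem 8, with $\alpha m\ge4$, it errs with probability at most $e^{-\alpha m/8}+O(\sqrt{d\log m/n})$.*

*Proof.* **NULL case (soundness).** Two independent uniform directions satisfy $\Pr[|\langle x,y\rangle|\ge s]\le2e^{-ns^2/2}$. A union bound over pairs proves item 1.

**PLANTED case (completeness).** By the Chernoff bound, with probability at least $1-e^{-d}$ there are $K=4d$ samples that lie in $S$ before the adversary acts. If one of them is $0$, it stays $0$. Otherwise their perturbed directions $y_1,\dots,y_K$ satisfy $\|\Pi_Sy_i\|^2\ge3/4$. Cauchy–Schwarz gives
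$$\sum_{i,j}\langle y_i,y_j\rangle^2=\Big\|\sum_iy_iy_i^\top\Big\|_F^2\ge\frac1d\Big(\sum_i\|\Pi_Sy_i\|^2\Big)^2\ge\frac{9K^2}{16d}.$$
The diagonal contributes $K=K^2/(4d)$. So some pair has $\langle y_i,y_j\rangle^2\ge1/(4d)\ge6\log m/n$, which proves item 2.

Under $P_S$, at least two samples lie in $S$ with probability at least $1-e^{-\alpha m/8}$. The first two have independent directions with law $\sigma_S$. Their inner product has absolute value below $s$ with probability $O(s\sqrt d)$. Taking $s=\sqrt{6\log m/n}$ proves item 3. $\square$
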